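# When independent hash tables work best: Tribes is asymptotically the least stable monotone DNF of its size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Locality Sensitive Hashing (LSH) index is sampled once, so the recall rate seen by its user is a random variable. Lu, Wang, Xiao and Song attributed the small variance of this variable to the classic arrangement of $\ell$ tables with $k$ fresh hash functions each. We ask whether another arrangement can do better. This leads to an extremal problem for monotone DNF formulas, which we solve asymptotically. Fix the bias of the input bits, keep the mean of the formula away from 0 and 1, and let $k\to\infty$. We prove that (1) the Tribes function with $\ell$ terms of width $k$ minimizes the covariance under noise, up to a factor $1-o(1)$, among monotone DNFs of the same mean with at most $\ell$ terms or width at most $k$, uniformly over all correlations in $[0,1]$; (2) in the same regime, if the collisions of near pairs are nonnegatively correlated, the classic index asymptotically minimizes the variance of the recall rate among all arrangements of independent hash functions with the same expected recall and no more tables. The correlation condition holds on every Euclidean dataset for query-centered buckets, and it cannot be dropped in general.

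**Keywords:** Locality sensitive hashing; Recall rate; Analysis of variance; Noise stability; Monotone DNF

## 1. Introduction

Locality Sensitive Hashing answers near neighbor queries by examining only the points that collide with the query [13,9]. The classic index has $\ell$ tables, each keyed by $k$ hash functions of its own. If a near pair collides under one function with probability $p$, the index retrieves it with probability $\alpha=1-(1-p^k)^\ell$.

The number $\alpha$ is an average over indexes, whereas a user has one index and many queries. The fraction of near pairs retrieved by that index is its *recall rate*. Lu, Wang, Xiao and Song [16] asked why it is so close to $\alpha$ in experiments. They bounded the variance of a proxy for the recall rate, passed to the recall rate by an approximation, and named the way the index is assembled as one cause of its reliability.

There are many other ways to assemble an index. Keys may have different lengths. Tables may share hash functions, by tensoring [1] or by sampling from a pool [8,7]. A point may be reported when its number of collisions passes a threshold [10]. In all these cases, retrieval of a pair is a monotone DNF in its collision bits. For the classic index this DNF is the Tribes function [4]. Could a better formula give a steadier recall rate at the same cost?

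The variance of the recall rate is an average of covariances $C_f(\rho)=\operatorname{Cov}(f(x),f(y))$, where $f$ is the formula and $x,y$ are $\rho$-correlated strings of $p$-biased bits. Much is known about how large $C_f$ can be. It is small when the sum of squared influences is small [3,15], and Majority asymptotically maximizes it among functions with low influences [18]. Our question is how small it can be.

Three earlier results bear on this. Bounds on total influence [5] give $C_f(\rho)\ge\Omega(\rho^{O(k)})$ by Jensen's inequality. The KKL theorem [14] gives $\Omega(\rho\log^2M/M)$ for monotone functions of $M$ variables; see Mossel and O'Donnell [17]. For fixed $\rho\in(0,1)$, both are smaller than the covariance of Tribes by a power of $\ell$. Closest to our work, Scheder and Tan [22] found the extremal total influence of monotone formulas of given width and mean. This concerns the slope of $C_f$ at the endpoint $\rho=1$. We know of no earlier result that gives even the right exponent at intermediate $\rho$.

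We obtain the exponent and the leading constant for all $\rho$. Fix $p$, suppose that $\beta=\Pr[f=0]$ is bounded away from 0 and 1, and put $\lambda=\ln(1/\beta)$. Let $f$ be a monotone DNF of width at most $k$, or with at most $\lambda p^{-k}$ terms. Theorem 2 states that, as $k\to\infty$ and uniformly in $\rho\in[0,1]$,

$$C_f(\rho)\ \ge\ (1-o(1))\,\Psi(\rho),\qquad \Psi(\rho)=\beta^2\big(e^{\lambda(q^k-p^k)}-1\big),\qquad q=p+(1-p)\rho. \tag{1}$$

Tribes of width $k$ attains this bound. The error is multiplicative, which matters because $\Psi(\rho)$ is exponentially small in $k$ for fixed $\rho<1$. Theorem 3 deduces that the classic index is asymptotically optimal on each individual dataset whose collisions are nonnegatively correlated. This holds even against arrangements designed for that dataset.

The proof writes the derivative of $C_f$ as the expected sum of squared influences of a random subformula. The main work is a sharp lower bound on this sum. We show that a formula with small influences splits into clusters of terms, and that these contribute at least as much as disjoint tribes would. A separate argument handles $\rho$ very close to 1.

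Section 2 collects definitions and tools. Section 3 bounds the sum of squared influences, Section 4 proves (1), and Section 5 returns to LSH. Section 6 concludes.

## 2. Preliminaries

We identify $x\in\{0,1\}^M$ with a subset of $[M]$. Under $\mu_q$, each element is present independently with probability $q$. For a family $\mathcal S$ of sets, ${\uparrow}\mathcal S$ is the event that $x$ contains a member of $\mathcal S$, and $\mu_q(\mathcal S)$ is its probability. A *monotone DNF* $f$ with family of terms $\mathcal T$ is the indicator of ${\uparrow}\mathcal T$. *Tribes* has $\ell$ disjoint terms of size $k$.

Coordinate $i$ is *pivotal* at $x$ if $f(x\cup\{i\})\ne f(x\setminus\{i\})$. The influence $I_i$ is the probability of this event. Let $\operatorname{Piv}_{\mathcal S}(x)$ be the intersection of the members of $\mathcal S$ contained in $x$, or the empty set if there are none. It consists of the pivotal elements of $x$, so $\Pr[i\in\operatorname{Piv}_{\mathcal T}(x)]=qI_i$ under $\mu_q$.

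We use three standard facts [11, Chapter 2]. Harris's inequality says that decreasing functions of independent variables are nonnegatively correlated. Russo's formula says that $\frac{d}{dq}\mu_q(\mathcal T)=\sum_iI_i$. Finally, $\log_q\mu_q(\mathcal S)$ is nonincreasing in $q$. Differentiating gives the edge-isoperimetric inequality

$$\mathbb E\,|\operatorname{Piv}_{\mathcal S}(x)|\ \ge\ \mu_q(\mathcal S)\log_q\mu_q(\mathcal S). \tag{2}$$

**Noise.** Let the pairs $(x_i,y_i)$ be independent, with $x_i$ and $y_i$ of mean $p$ and correlation $\rho$. Then $\Pr[y_i=1\mid x_i=1]=q=p+(1-p)\rho$. In the $p$-biased Fourier basis [19],

$$C_f(\rho)=\operatorname{Cov}(f(x),f(y))=\sum_{S\ne\emptyset}\rho^{|S|}\hat f(S)^2. \tag{3}$$

Thus $C_f$ is nondecreasing and convex on $[0,1]$, and $C_f(0)=0$.

**Conventions.** We fix $p\in(0,1)$ and $\varepsilon\in(0,1/2)$. Implied constants depend only on these two numbers. The parameter $k$ is a sufficiently large real number, and it is an integer whenever it is the width of Tribes. We write

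$$\eta=k^{-1/6}\ln k,\qquad a_+=\max(a,0).$$

**Definition 1.** A monotone DNF $f$ is *$k$-bounded* if all its terms have size at most $k$, or if it has at most $\lambda p^{-k}$ terms, where $\lambda=-\ln\mu_p(f=0)$.

Tribes satisfies both alternatives, since $\ell p^k\le-\ell\ln(1-p^k)=\lambda$.

The first lemma conditions on the first satisfied term, as in the proof of Janson's inequality by Boppana and Spencer [6].

**Lemma 1.** *Let $x,y\sim\mu_q$ be independent. Let $D$ be a decreasing event in $(x,y)$ with $\Pr[D\mid T\subseteq x]\ge c$ for all $T\in\mathcal S$. If $Y(x)\ge0$ is decreasing on ${\uparrow}\mathcal S$, then*
$$\mathbb E[Y\mathbf 1_{{\uparrow}\mathcal S}\mathbf 1_D]\ge c\,\mathbb E[Y\mathbf 1_{{\uparrow}\mathcal S}].$$

**Proof.** Order $\mathcal S$, and let $F_T$ be the event that $x$ contains no member preceding $T$. Given $T\subseteq x$, the measure is a product measure, and both $Y\mathbf 1_{F_T}$ and $\mathbf 1_D$ are decreasing. Apply Harris's inequality, multiply by $q^{|T|}$, and sum over $T$. □

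For a monotone DNF $f$ under $\mu_q$, put $\beta=\Pr[f=0]$ and
$$B(S)=\Pr[f=1\mid S\subseteq x]-\Pr[f=1].$$
Thus $B(T)=\beta$ for every term $T$. The next lemma uses hybrid arguments of the kind found in [20].

**Lemma 2.** *(a) For any ordering $i_1,\dots,i_t$ of a set $S$,*
$$B(S)\le(1-q)\sum_{j=1}^tq^{j-t}I_{i_j}.$$
*(b) Let $J\subseteq[M]$, and let $\mathcal S$ be a family of terms with $B(T\setminus J)\le\beta/2$ for all $T\in\mathcal S$. Then $\mu_q(\mathcal S)\le(2/\beta)\sum_{i\in J}I_i$.*

**Proof.** (a) Condition on the presence of $i_t,i_{t-1},\dots,i_1$ in turn. Adding $i_j$ raises the probability of $f=1$ by
$$(1-q)\Pr[i_j\text{ is pivotal}\mid i_{j+1},\dots,i_t\in x]\le(1-q)q^{j-t}I_{i_j}.$$

(b) Let $x'=(x\setminus J)\cup(y\cap J)$, with $y\sim\mu_q$ independent of $x$. For $T\in\mathcal S$,
$$\Pr[f(x')=0\mid T\subseteq x]=\beta-B(T\setminus J)\ge\beta/2.$$
Lemma 1 gives $\Pr[f(x)=1,f(x')=0]\ge\mu_q(\mathcal S)\beta/2$. Resampling $J$ one coordinate at a time shows that this probability is at most $\sum_{i\in J}I_i$. □

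The last tool is a biased version of the bound of Scheder and Tan [22]. Its proof is in Appendix A.

**Lemma 3.** *Let $g$ be a monotone DNF whose terms have size between 1 and $K$, and let $\lambda_g(t)=-\ln\mu_t(g=0)$. For $0<\sigma\le p$,*
$$\lambda_g(\sigma)\ge(\sigma/p)^{K+p/(1-p)}\lambda_g(p).$$

## 3. The analysis of the sum of squared influences

In this section all probabilities and influences refer to $\mu_q$, where $p\le q\le1-k^{-2/3}$. Put $s=\ln k/\ln(1/q)$. Then

$$q^s=1/k,\qquad(1-q)s\le\ln k,\qquad1\le s\le k^{2/3}\ln k,\qquad q^k\le e^{-k^{1/3}}. \tag{4}$$

**Theorem 1.** *Let $f$ be a monotone DNF with terms $\mathcal T$. Suppose that $\beta=\mu_q(f=0)\in[\varepsilon,1-\varepsilon]$ and $\sum_{T\in\mathcal T:\,|T|>k+s}q^{|T|}\le k^{-1/2}$. Put $\lambda=\ln(1/\beta)$. For every $\theta\in[q^k,2q^k]$,*

$$\sum_iI_i^2\ \ge\ \frac{k\beta^2}{q^2}\Big(\theta\lambda-\sum_{T\in\mathcal T}q^{|T|}\big(\theta-q^{|T|}\big)_+-O(\eta\theta)\Big).$$

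The free parameter $\theta$ will let us treat width and number of terms together.

The right side is at most $O(kq^k)$. Throughout the proof we may therefore assume that $\sum_iI_i^2\le k^2q^k$. Let $H=\{i:I_i>k^3q^k\}$. The assumption and (4) give

$$\max_iI_i\le k^{-10},\qquad\sum_{i\in H}I_i\le1/k. \tag{5}$$

### 3.1. Good terms

Apply Lemma 2(a) with the elements of $H$ placed last. This gives $B(S)\le k^3q^{k-|S|}+k^{-10}q^{-|S\cap H|}$. Hence

$$B(S)\le2/k\quad\text{whenever }|S|\le k-4s\text{ and }|S\cap H|\le5s. \tag{6}$$

Call a term $T$ *good* if $|T|\le k+s$ and $|T\setminus H|\ge k-4s$, and *bad* otherwise. A good term has $|T\cap H|\le5s$. For good $T$, define

$$\mathcal N(T)=\{T'\text{ good}:|T'\cap T|\ge10s\},\qquad J(T)=\{i\in T:qI_i\ge(1-1/k)\beta q^{|T|}\}.$$

**Lemma 4.** *The probability that $x$ contains a bad term is $O(k^{-1/2})$. Every good term $T$ has the following properties.*

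*(a) $\mu_q(\mathcal N(T))\le k^5q^k$.*

*(b) Given $T\subseteq x$, the probability that $x$ contains no good term $T'$ with $|T\triangle T'|>14s$ is at least $\beta-O(\eta)$.*

*(c) $|T\setminus J(T)|\le6s$.*

**Proof.** Terms of size greater than $k+s$ contribute at most $k^{-1/2}$ by hypothesis. Every other bad term has $B(T\setminus H)\le2/k$ by (6). By Lemma 2(b) with $J=H$, and by (5), these terms contribute $O(1/k)$.

(a) Take $J=T\setminus H$. Every $T'\in\mathcal N(T)$ has at least $5s$ elements in $J$. So $|T'\setminus J|\le k-4s$, and (6) applies to $T'\setminus J$. Lemma 2(b) gives
$$\mu_q(\mathcal N(T))\le(2/\beta)(k+s)k^3q^k\le k^5q^k.$$

(b) The terms in question have $|T'\cap T|<k-6s$. Write $x^\circ=x\setminus T$. Its law does not depend on whether we condition on $T\subseteq x$. We distinguish two cases by the size of the intersection.

Let $\Phi_1$ be the event that $T'\setminus T\subseteq x^\circ$ for some good $T'$ with $10s\le|T'\cap T|<k-6s$. Given $x^\circ\in\Phi_1$, an unconditioned $x$ contains this $T'$ with probability at least $q^{k-6s}$. By (a),
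$$\Pr[\Phi_1]\le k^5q^{6s}=1/k.$$

Let $\Phi_2$ be the event that $T'\setminus T\subseteq x^\circ$ for some term $T'$ with $|T'\cap T|<10s$. Choose a uniformly random $R\subseteq T$ of size $\lceil5s\rceil$ and an independent $y\sim\mu_q$. Put
$$x^*=x^\circ\cup(T\setminus R)\cup(y\cap R).$$
Given $R$, the law of $x^*$ is $\mu_q$ conditioned on containing $T\setminus R$. Since (6) applies to $T\setminus R$, we have $\Pr[f(x^*)=1]\le1-\beta+2/k$.

Now fix $x^\circ\in\Phi_2$ and a corresponding $T'$. Each element of $T'\cap T$ is missing from $x^*$ with probability $(1-q)|R|/|T|=O(\ln k/k)$. Thus $T'\subseteq x^*$ except with probability $O(s\ln k/k)=O(\eta)$. It follows that $\Pr[\Phi_2]\le1-\beta+O(\eta)$, which proves (b).

(c) Let $t=|T\setminus J(T)|$. List first $T\setminus J(T)$, then $J(T)\setminus H$, then $J(T)\cap H$. Apply Lemma 2(a) and multiply by $q^{|T|}$. Bounding the three groups separately gives

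$$\beta q^{|T|}\le(1-1/k)\beta q^{|T|}+k^3q^{k+t}+k^{-10}q^{|T|-5s}.$$

The last summand equals $k^{-5}q^{|T|}$, and $q^{|T|}\ge q^k/k$. Hence $q^t\ge\beta/(2k^5)\ge k^{-6}$, so $t\le6s$. □

### 3.2. Clusters

We group the good terms by ball growing, a standard method for decomposing graphs [2]. The distance between two terms is the size of their symmetric difference. Put $\Delta=14s$ and $N=\lfloor k^{1/6}\rfloor$, so that $N\Delta=O(\eta k)$.

Start with a pool containing all good terms. We construct clusters $\mathcal C_1,\mathcal C_2,\dots$, with probabilities $\pi_j=\mu_q(\mathcal C_j)$. We stop when the pool is empty or $\sum_j\pi_j\ge\lambda$.

At step $j$, let $T_j$ be a shortest term in the pool. For $0\le a\le N$, let $\mathcal B_a$ consist of the terms in the pool within distance $a\Delta$ of $T_j$. These families lie in $\mathcal N(T_j)$, so
$$q^k/k\le\mu_q(\mathcal B_0)\le\mu_q(\mathcal B_N)\le k^5q^k.$$
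Some $a<N$ therefore has $\mu_q(\mathcal B_{a+1})\le k^{6/N}\mu_q(\mathcal B_a)$. Set $\mathcal C_j=\mathcal B_a$ and $\mathcal C_j^+=\mathcal B_{a+1}$, and remove $\mathcal C_j^+$ from the pool. Then

$$\mu_q(\mathcal C_j^+)\le(1+O(\eta))\pi_j,\qquad\mu_q(\mathcal C_j^+)\le k^5q^k. \tag{7}$$

Let $\mathcal L$ be the final pool. By the triangle inequality, each term of $\mathcal C_j$ is at distance greater than $\Delta$ from every term of $\mathcal L$ and of every $\mathcal C_{j'}$ with $j'\ne j$.

Let $Z$ be the event that $x$ contains a bad term, or lies in ${\uparrow}\mathcal C_j^+\setminus{\uparrow}\mathcal C_j$ for some $j$. The stopping rule gives $\sum_j\pi_j\le\lambda+1$. By Lemma 4 and (7), $\Pr[Z]=O(\eta)$. We also have

$$\lambda-O(\eta)\le\sum_j\pi_j\le\lambda+1. \tag{8}$$

The lower bound needs proof only when $\mathcal L$ is empty. In that case, if $x$ lies in no ${\uparrow}\mathcal C_j$, then $f(x)=0$ or $x\in Z$. Harris's inequality gives $\prod_j(1-\pi_j)\le\beta+O(\eta)$. Taking logarithms and using $\pi_j\le k^5q^k\le\eta$ proves (8).

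### 3.3. Counting pivotal elements

Let $D_j$ be the event that $x$ contains no term of $\mathcal L$ and no term of any $\mathcal C_{j'}$ with $j'\ne j$. Define

$$E_j={\uparrow}\mathcal C_j\cap D_j,\qquad J_j=J(T_j),\qquad Y_j(x)=|\operatorname{Piv}_{\mathcal C_j^+}(x)\cap J_j|.$$

The events $E_j$ are disjoint, and $0\le Y_j\le k+s$.

**Lemma 5.** $\mathbb E[Y_j\mathbf 1_{E_j}]\ge(1-O(\eta))\,\beta k\pi_j$.

**Proof.** By Lemma 4(c), every $T\in\mathcal C_j^+$ has at most $m=N\Delta+6s=O(\eta k)$ elements outside $J_j$. Let $g^*$ be the probability that $x$ contains $T\cap J_j$ for some $T\in\mathcal C_j^+$. Revealing $x\cap J_j$ first shows that $\mu_q(\mathcal C_j^+)\ge q^mg^*$. By (7), $g^*\le q^{k-5s-m}$.

Condition on $z=x\setminus J_j$, and let $g(z)\le g^*$ be the conditional probability of ${\uparrow}\mathcal C_j^+$. Inequality (2), applied on the coordinates $J_j$, gives
$$\mathbb E[Y_j\mid z]\ge g(z)\log_qg(z)\ge(k-5s-m)\,g(z).$$
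Thus $\mathbb EY_j\ge(1-O(\eta))k\pi_j$. Since $Y_j$ vanishes outside ${\uparrow}\mathcal C_j^+$, (7) also gives
$$\mathbb E[Y_j\mathbf 1_{{\uparrow}\mathcal C_j}]\ge(1-O(\eta))k\pi_j.$$

The function $Y_j$ is decreasing on ${\uparrow}\mathcal C_j$, because enlarging $x$ only adds terms to an intersection. The event $D_j$ is decreasing. By the separation of the clusters and Lemma 4(b), $\Pr[D_j\mid T\subseteq x]\ge\beta-O(\eta)$ for every $T\in\mathcal C_j$. Lemma 1 completes the proof. □

**Proof of Theorem 1.** On $E_j\setminus Z$, every term contained in $x$ belongs to $\mathcal C_j^+$. Hence $\operatorname{Piv}_{\mathcal T}(x)=\operatorname{Piv}_{\mathcal C_j^+}(x)$ there.

Put $\theta_j=\min(\theta,q^{|T_j|})$. Every $i\in J_j$ has $qI_i\ge(1-1/k)\beta\theta_j$. Therefore

$$\begin{aligned}
q^2\sum_iI_i^2&=\mathbb E\sum_{i\in\operatorname{Piv}_{\mathcal T}(x)}qI_i\\
&\ge(1-1/k)\beta\Big(\sum_j\theta_j\,\mathbb E[Y_j\mathbf 1_{E_j}]-\theta(k+s)\Pr[Z]\Big)\\
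&\ge k\beta^2\Big(\sum_j\theta_j\pi_j-O(\eta\theta)\Big),
\end{aligned}$$

where the last line uses Lemma 5 and (8).

Finally, $\theta_j=\theta-(\theta-q^{|T_j|})_+$ and $\pi_j\le\sum_{T\in\mathcal C_j}q^{|T|}$. Since $T_j$ is a shortest term of $\mathcal C_j$,

$$\sum_j\theta_j\pi_j\ge\theta\sum_j\pi_j-\sum_j\sum_{T\in\mathcal C_j}q^{|T|}(\theta-q^{|T|})_+.$$

The clusters are disjoint families of terms, so (8) gives the result. □

## 4. The relation between $C_f$ and $C_{\mathrm{Tribes}}$ for monotone DNFs

We return to the measure $\mu_p$, with $q=p+(1-p)\rho$ and $\Psi$ as in (1). For Tribes, the terms are independent, so

$$C_{\mathrm{Tribes}}(\rho)=\beta^2\left[\Big(1+\frac{p^k(q^k-p^k)}{(1-p^k)^2}\Big)^{\ell}-1\right]. \tag{9}$$

This is nonpositive for $\rho\le0$. For $\rho\ge0$ and $\beta\in[\varepsilon,1-\varepsilon]$, it is at most $(1+O(p^k))\Psi(\rho)$, because $\ell p^k\le\lambda$. The following bound is therefore asymptotically attained whenever $k$ is an integer.

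**Theorem 2 (Tribes is least stable).** *Let $f$ be a $k$-bounded monotone DNF with $\beta=\mu_p(f=0)\in[\varepsilon,1-\varepsilon]$, and put $\lambda=\ln(1/\beta)$. For every $\rho\in[0,1]$,*

$$C_f(\rho)\ \ge\ \big(1-O(k^{-1/6}\ln k)\big)\,\beta^2\big(e^{\lambda(q^k-p^k)}-1\big).$$

**Proof.** We consider two ranges of $q$.

**Case 1: $q\le1-k^{-2/3}$.** For $t\in[p,q]$, write $V(t)=C_f\big((t-p)/(1-p)\big)$. The correlated pair at parameter $t$ can be generated as
$$x=W\cap x',\qquad y=W\cap y',$$
where $W\sim\mu_{p/t}$ and $x',y'\sim\mu_t$ are independent. Let $f_W$ be the DNF formed by the terms contained in $W$, and put $\beta_W=\mu_t(f_W=0)$. Then $\beta_W$ has mean $\beta$ and variance $V(t)$.

In each coordinate, the probabilities of $11$ and $00$ increase with $t$ at rate $p$, and those of $10$ and $01$ decrease at rate $p$. Consequently,

$$V'(t)=p\sum_i\Pr[i\text{ is pivotal at both }x\text{ and }y]=t\,\mathbb E_W\sum_iI_i(f_W)^2, \tag{10}$$

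where the influences are taken under $\mu_t$. For the second equality, note that pivotality of $i$ does not depend on coordinate $i$. We may thus condition on $i\in W$, an event of probability $p/t$. Given such a $W$, the probability in (10) is $I_i(f_W)^2$, while $I_i(f_W)=0$ for $i\notin W$.

We may assume $V(q)\le\Psi(\rho)=O(q^k)$, as otherwise there is nothing to prove. Since $V$ is nondecreasing, Chebyshev's inequality gives $|\beta_W-\beta|\le1/k$ except with probability $O(k^2q^k)=O(\eta)$.

Next put $s=\ln k/\ln(1/t)$. If $f$ has width at most $k$, no term is longer than $k+s$. If it has at most $\lambda p^{-k}$ terms, then
$$\mathbb E\sum_{T\subseteq W,\ |T|>k+s}t^{|T|}=\sum_{|T|>k+s}p^{|T|}\le\lambda p^s\le\lambda/k.$$
By Markov's inequality, $f_W$ satisfies the hypotheses of Theorem 1, with $t$ for $q$ and $\varepsilon/2$ for $\varepsilon$, except with probability $O(\eta)$.

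For $\theta\in[t^k,2t^k]$, define
$$P=\mathbb E\sum_{T\subseteq W}t^{|T|}(\theta-t^{|T|})_+=\sum_{T\in\mathcal T}p^{|T|}(\theta-t^{|T|})_+.$$
Apply Theorem 1 in (10), bounding the contribution of exceptional $W$ below by zero. We obtain

$$V'(t)\ge\frac{k\beta^2}{t}\big(\theta\lambda-(1+O(\eta))P-O(\eta\theta)\big). \tag{11}$$

If $f$ has width at most $k$, choose $\theta=t^k$. Then $P=0$.

Otherwise, let $\kappa=\ln t/\ln p\in(0,1]$ and choose $\theta=(1+\kappa)t^k$. For a term $T$, put $z=p^{|T|-k}$. Bernoulli's inequality gives
$$p^{|T|}(\theta-t^{|T|})=p^kt^k\big((1+\kappa)z-z^{1+\kappa}\big)\le\kappa p^kt^k.$$
There are at most $\lambda p^{-k}$ terms, so $P\le\kappa\lambda t^k$.

With either choice, (11) yields $V'(t)\ge(1-O(\eta))\beta^2\lambda kt^{k-1}$. Integrating from $p$ to $q$ gives
$$V(q)\ge(1-O(\eta))\beta^2\lambda(q^k-p^k).$$
This suffices, since $\Psi(\rho)=(1+O(q^k))\beta^2\lambda(q^k-p^k)$ and $q^k\le\eta$.

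**Case 2: $q>1-k^{-2/3}$.** Put
$$\sigma=\frac{p\rho}{1-p+p\rho},\qquad\tau=p(1-\rho).$$
This time generate the pair as $x=W\cup x'$ and $y=W\cup y'$, with independent $W\sim\mu_\sigma$ and $x',y'\sim\mu_\tau$. The law is correct because
$$(1-\sigma)(1-\tau)=1-p,\qquad(1-\sigma)(1-\tau)^2=(1-p)^2+\rho p(1-p).$$

The function $\varphi(W)=\Pr[f(x)=0\mid W]$ vanishes unless $f(W)=0$. By Cauchy–Schwarz,

$$\beta^2=(\mathbb E\varphi)^2\le\mathbb E[\varphi^2]\,\mu_\sigma(f=0)=(\beta^2+C_f(\rho))\,\mu_\sigma(f=0). \tag{12}$$

Let $g$ consist of the terms of $f$ of size at most $K=k+\ln k/\ln(1/p)$. The omitted terms have total $\mu_p$-probability at most $\lambda/k$, so $\lambda_g(p)=\lambda-O(1/k)$. Since $1-\rho=O(k^{-2/3})$,
$$\frac\sigma p=\frac{\rho}{1-p(1-\rho)}=q-O(k^{-4/3}).$$
Lemma 3 now gives
$$-\ln\mu_\sigma(f=0)\ge\lambda_g(\sigma)\ge(\sigma/p)^{k+O(\ln k)}\lambda_g(p)\ge(1-O(\eta))\lambda q^k.$$
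Substituting in (12), and using that $\lambda q^k$ is bounded, we get
$$C_f(\rho)\ge(1-O(\eta))\beta^2(e^{\lambda q^k}-1)\ge(1-O(\eta))\Psi(\rho).\qquad\square$$

Dividing by $\rho$ and letting $\rho\to0$ shows that every $f$ as in Theorem 2 satisfies
$$\sum_iI_i^2\ge(1-O(\eta))\,\beta^2\lambda kp^{k-2}$$
under $\mu_p$. The constant is again attained by Tribes.

Monotonicity is necessary in Theorem 2. For $p=1/2$, the parity of $k$ bits has a DNF of width $k$ and covariance $\rho^k/4$. For fixed $\rho\in(0,1)$ this is exponentially smaller than $\Psi(\rho)$.

## 5. The variance of the recall rate

### 5.1. Optimality of the classic index

A *workload* is a finitely supported probability distribution $\nu$ on pairs of points, each of which collides with probability $p$ under a random hash function. In [16], $\nu$ is uniform on the pairs of a dataset at distance $r$.

A *scheme* draws hash functions $h_1,\dots,h_M$ independently and has a fixed family $\mathcal T$ of subsets of $[M]$. Each $T\in\mathcal T$ is a table with key $(h_i)_{i\in T}$. A pair is retrieved if it collides under all the functions of some table. The number $M$ and the family $\mathcal T$ may depend on the workload, but not on the sampled functions. Collision counting with threshold $k$ is the scheme formed by all $k$-subsets of $[M]$.

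Let $f$ be the DNF with terms $\mathcal T$, and let $x^e$ be the vector of collision bits of the pair $e$. The recall rate is
$$R_f=\mathbb E_{e\sim\nu}f(x^e).$$
Let $\rho(e,e')$ be the correlation between the collision bits of $e$ and $e'$ under one hash function. Expanding the variance gives

$$\operatorname{Var}R_f=\mathbb E_{e,e'\sim\nu}\,C_f(\rho(e,e')). \tag{13}$$

If $X$ is the recall rate of a single hash function, we write
$$\bar\rho=\mathbb E\rho(e,e')=\frac{\operatorname{Var}X}{p(1-p)},\qquad\gamma=p+(1-p)\bar\rho=\frac{\mathbb EX^2}{\mathbb EX}.$$

**Theorem 3.** *Suppose that $\rho(e,e')\ge-\delta$ for all pairs in the workload, where $\delta=0$ or $0<\delta<\bar\rho$. Put $\xi=0$ in the first case and $\xi=\delta/\bar\rho$ in the second. Let the classic index with parameters $k,\ell$ have expected recall $\alpha\in[\varepsilon,1-\varepsilon]$, and put $\lambda=-\ln(1-\alpha)$.*

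*Let $f$ be a scheme with expected recall $\alpha'$ that has at most $\ell$ tables, or keys of length at most $k$. Then*

$$\operatorname{Var}R_f\ \ge\ \big(1-\xi-O(\eta+|\alpha-\alpha'|)\big)\max\Big\{\operatorname{Var}R_{\mathrm{Tribes}},\ (1-\alpha)^2\lambda(\gamma^k-p^k)\Big\}.$$

**Proof.** We may assume $|\alpha-\alpha'|\le\varepsilon/2$, since otherwise a large implied constant makes the claim trivial. Let $\Psi$ be given by (1) with $\beta=1-\alpha$.

Since $\ell\le\lambda p^{-k}$, the formula $f$ is $k'$-bounded for some $k'$ with $k\le k'\le k+O(|\alpha-\alpha'|)$. Moreover,
$$q^{k'}-p^{k'}=\int_p^qk't^{k'-1}\,dt\ge p^{k'-k}(q^k-p^k).$$
Theorem 2 therefore gives, for all $\rho\in[0,1]$,

$$C_f(\rho)\ge\big(1-O(\eta+|\alpha-\alpha'|)\big)\Psi(\rho). \tag{14}$$

Now let $\rho=\rho(e,e')$ be random. By (3), $C_f(\rho)\ge-C_f(\delta)$ when $-\delta\le\rho\le0$. Convexity, monotonicity and $\mathbb E\rho_+\ge\bar\rho$ give
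$$C_f(\delta)\le\xi\,C_f(\bar\rho)\le\xi\,\mathbb EC_f(\rho_+).$$
By (13), $\operatorname{Var}R_f\ge(1-\xi)\,\mathbb EC_f(\rho_+)$.

In view of (14), it remains to bound $\mathbb E\Psi(\rho_+)$ from below. Equations (9) and (13) give
$$\mathbb E\Psi(\rho_+)\ge(1-O(p^k))\operatorname{Var}R_{\mathrm{Tribes}}.$$
Since $\Psi$ is convex and increasing, we also have
$$\mathbb E\Psi(\rho_+)\ge\Psi(\bar\rho)\ge(1-\alpha)^2\lambda(\gamma^k-p^k).\qquad\square$$

The proof of Theorem 2 in [16] bounds the variance of their proxy by $\lambda\gamma^k$ from above. Suppose that the correlations are nonnegative and $\gamma>p$ is fixed. Then Theorem 3 shows that this same expression, multiplied by $(1-\alpha)^2$, is asymptotically a lower bound on the true variance of every competing scheme.

Some condition on the correlations is needed. Take bit sampling on $\{0,1\}^2$, with $\nu$ uniform on the pairs $(00,01)$ and $(00,10)$. Exactly one pair collides under each hash function, so a single one-bit table has recall rate exactly $1/2$. By (9) and (13), the variance of the classic index with $\alpha\to1/2$ tends to $1/8$.

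### 5.2. The $l_2$ distance

Let $a$ be a standard Gaussian vector and let $w>0$. With *query-centered buckets* [12,23], the pair $(u,o)$ collides when $|a\cdot(o-u)|\le w/2$. A table is then searched by a window query, and Section 5.1 applies unchanged because it uses only collision bits. The family studied in [16] is $h(o)=\lfloor(a\cdot o+b)/w\rfloor$, with $b$ uniform in $[0,w)$ [9].

**Lemma 6.** *Let $e=(u,u+v)$ and $e'=(u',u'+v')$, with $\|v\|=\|v'\|=r$, in any dimension.*

*(a) For query-centered buckets, $\rho(e,e')\ge0$.*

*(b) For the family of [9], if $\Lambda=\|u-u'\|>0$, then $\rho(e,e')\ge-\dfrac{w+2r}{p(1-p)\Lambda}$.*

**Proof.** Let $\phi$ be bounded and even. The Hermite expansion of $z\mapsto\phi(rz)$ has only even degrees, with coefficients $c_{2j}$. Hence

$$\mathbb E[\phi(a\cdot v)\phi(a\cdot v')]=\sum_{j\ge0}c_{2j}^2\Big(\frac{v\cdot v'}{r^2}\Big)^{2j}\ge c_0^2. \tag{15}$$

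Taking for $\phi$ the indicator of $[-w/2,w/2]$ proves (a).

For (b), replace $a$ by $\tilde a=a+Uw(u'-u)/\Lambda^2$, where $U$ is independent and uniform on $[0,1]$. This changes the law of $a$ by at most $w/\Lambda$ in total variation. Let $\omega$ and $\omega'$ be the fractional parts of $(\tilde a\cdot u+b)/w$ and $(\tilde a\cdot u'+b)/w$. Each is uniform given $(a,U)$, and
$$\omega'-\omega\equiv a\cdot(u'-u)/w+U\pmod1.$$
Thus $a,\omega,\omega'$ are independent.

The pair $e$ collides when $0\le\omega+\tilde a\cdot v/w<1$. Replacing $\tilde a\cdot v$ by $a\cdot v$ changes this event with probability at most $r/\Lambda$. The same holds for $e'$. After both replacements, the joint collision probability is the left side of (15) with $\phi(z)=(1-|z|/w)_+$, and so is at least $p^2$. The total error is at most $(w+2r)/\Lambda$. □

For query-centered buckets, Theorem 3 thus holds with $\xi=0$ on every Euclidean workload of pairs at distance $r$.

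For the family of [9], let $\nu$ be uniform on $n$ pairs whose first points are at mutual distance at least $\Lambda$. Lemma 6(b) gives $\delta=(w+2r)/(p(1-p)\Lambda)$, and $\bar\rho\ge1/n-\delta$. Hence $\xi\to0$ as $\Lambda/n\to\infty$ with $w$ and $r$ fixed, whatever the directions of the pairs. This limit corresponds to pairs scattered over an unbounded space, as in the random model of [16].

## 6. Conclusion

For fixed bias and a mean bounded away from 0 and 1, Tribes asymptotically minimizes the noise covariance among monotone DNFs of its size or its width, at every nonnegative correlation. This gives a precise form to the suggestion of [16] that the construction of the classic index accounts for its reliability. When collisions are nonnegatively correlated, no rearrangement of independent hash functions into as many tables reduces the variance of the recall rate by a constant factor at the same expected recall.

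Our results do not cover expected recall tending to 1, collision probabilities that vary with $k$, dependent hash functions, or search rules that use more than the collision bits.

## Appendix A

**Proof of Lemma 3.** Following [22], we use the algorithm of Paturi, Pudlák and Zane [21]. Fix $t\in(0,p]$. Give each coordinate an independent uniform time $U_i\in[0,1]$, and process the coordinates in order of time. A coordinate is *forced* if adding it to those already accepted would complete a term. Reject every forced coordinate, and accept each other one with probability $t$.

Let $g(x)=0$. Given the times, the output equals $x$ with probability $\mu_t(x)(1-t)^{-F}$, where $F$ is the number of forced coordinates on the run that produces $x$.

Let $b(x)$ be the number of $i\notin x$ with $g(x\cup\{i\})=1$. For each such $i$, fix a term $T_i\subseteq x\cup\{i\}$. The event $A_i$ that $i$ comes last in $T_i$ has probability at least $1/K$, and it implies that $i$ is forced. All the $A_i$ are increasing in the times of the coordinates outside $x$ and decreasing in the times of those inside $x$. Harris's inequality gives

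$$\mathbb E(1-t)^{-F}\ge\mathbb E\prod_i\Big(1+\frac t{1-t}\mathbf 1_{A_i}\Big)\ge(1+c)^{b(x)},\qquad c=\frac{t}{(1-t)K}.$$

The output probabilities sum to one. By Jensen's inequality,
$$\mathbb E[b(x)\mid g(x)=0]\le\frac{\lambda_g(t)}{\ln(1+c)}.$$
Russo's formula gives $\lambda_g'(t)=\mathbb E[b(x)\mid g(x)=0]/(1-t)$. Using $\ln(1+c)\ge c/(1+c)$, we obtain

$$t\lambda_g'(t)\le K(1+c)\lambda_g(t)\le\Big(K+\frac p{1-p}\Big)\lambda_g(t).$$

Integration from $\sigma$ to $p$ proves the lemma. □

## References

[1] A. Andoni, P. Indyk, Efficient algorithms for substring near neighbor problem, in: SODA, 2006.

[2] B. Awerbuch, Complexity of network synchronization, J. ACM 32 (1985) 804–823.

[3] I. Benjamini, G. Kalai, O. Schramm, Noise sensitivity of Boolean functions and applications to percolation, Publ. Math. IHÉS 90 (1999) 5–43.

[4] M. Ben-Or, N. Linial, Collective coin flipping, in: Randomness and Computation, 1990.

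[5] R. Boppana, The average sensitivity of bounded-depth circuits, Inf. Process. Lett. 63 (1997) 257–261.

[6] R. Boppana, J. Spencer, A useful elementary correlation inequality, J. Comb. Theory, Ser. A 50 (1989) 305–307.

[7] T. Christiani, Fast locality-sensitive hashing frameworks for approximate near neighbor search, arXiv:1708.07586.

[8] S. Dahlgaard, M.B.T. Knudsen, M. Thorup, Fast similarity sketching, in: FOCS, 2017.

[9] M. Datar, N. Immorlica, P. Indyk, V.S. Mirrokni, Locality-sensitive hashing scheme based on p-stable distributions, in: SoCG, 2004, pp. 253–262.

[10] J. Gan, J. Feng, Q. Fang, W. Ng, Locality-sensitive hashing scheme based on dynamic collision counting, in: SIGMOD, 2012, pp. 541–552.

[11] G. Grimmett, Percolation, 2nd ed., Springer, 1999.

[12] Q. Huang, J. Feng, Y. Zhang, Q. Fang, W. Ng, Query-aware locality-sensitive hashing for approximate nearest neighbor search, Proc. VLDB Endow. 9 (2015) 1–12.

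[13] P. Indyk, R. Motwani, Approximate nearest neighbors: towards removing the curse of dimensionality, in: STOC, 1998, pp. 604–613.

[14] J. Kahn, G. Kalai, N. Linial, The influence of variables on Boolean functions, in: FOCS, 1988.

[15] N. Keller, G. Kindler, Quantitative relation between noise sensitivity and influences, Combinatorica 33 (2013) 45–71.

[16] K. Lu, H. Wang, Y. Xiao, H. Song, Why locality sensitive hashing works: A practical perspective, Inf. Process. Lett. 136 (2018) 49–58.

[17] E. Mossel, R. O'Donnell, On the noise sensitivity of monotone functions, Random Struct. Algorithms 23 (2003) 333–350.

[18] E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. Math. 171 (2010) 295–341.

[19] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[20] R. O'Donnell, M. Saks, O. Schramm, R.A. Servedio, Every decision tree has an influential variable, in: FOCS, 2005.

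[21] R. Paturi, P. Pudlák, F. Zane, Satisfiability coding lemma, in: FOCS, 1997.

[22] D. Scheder, L.-Y. Tan, On the average sensitivity and density of k-CNF formulas, in: RANDOM, 2013.

[23] Y. Tian, X. Zhao, X. Zhou, DB-LSH: locality-sensitive hashing with query-based dynamic bucketing, in: ICDE, 2022.
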